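# Separation of Cycle Inequalities in Periodic Timetabling by Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Borndörfer, Hoppmann, Karbstein, and Lindner showed that the cycle inequalities of a periodic timetabling instance with $n$ events, $m$ activities, period time $T$, and integer time bounds can be separated in $\mathcal O(Tn^2m)$ time at any point of the LP relaxation. We give a short proof, based on the observation that a cycle is violated exactly when traversing it is cheaper than waiting. Separation then takes one shortest path computation per event, and a binary heap gives the bound $\mathcal O(Tnm\log m)$. The same argument separates the change-cycle inequalities with an additional factor of $T$. Finally, a single reduction shows for both classes that deciding whether a given point of the LP relaxation violates any inequality is weakly NP-complete.

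## 1 Introduction

Periodic timetables are usually optimized by integer programs that are based on the periodic event scheduling problem (PESP) of Serafini and Ukovich [14]. The LP relaxations of these programs are weak, so that good lower bounds depend on cutting planes.

Two prominent classes of cuts are the cycle inequalities of Odijk [12] and the change-cycle inequalities of Nachtigall [11]. Borndörfer, Hoppmann, Karbstein, and Lindner [3], extending the conference paper [2], separate them in $\mathcal O(Tn^2m)$ and $\mathcal O(T^2n^2m)$ time, respectively. Lindner and Liebchen [9] combined both classes into the flip inequalities, which can also be separated in pseudo-polynomial time. Lindner and Masing [10] identified the flip inequalities with split cuts.

Our subject is the main theorem of [3], the separation of cycle inequalities (Theorem 12; we follow the numbering of the report version). Its proof develops a recursion for a table indexed by two events, a number of activities, and a residue modulo $T$. The recursion is cut off after $n$ activities, and each residue is compared with its own right-hand side. The table ranges over walks, and the passage from walks back to cycles is left implicit.

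We replace this by a three-line algorithm that needs neither a recursion nor a bound on the number of activities. The idea is to build the right-hand side of the inequality into the network, in the form of waiting arcs. One distance per event then has to be compared with the constant $T-1$. A single estimate shows that this test is correct and that it produces an elementary cycle. The only outside result in the proof is the correctness of Dijkstra's algorithm [4].

Several ingredients are known. The forward and backward steps below are the arcs of Nachtigall's auxiliary network [11], which is used for the same purpose in [3, Theorem 11]. Pairs of an event and a residue already occur in the dynamic programs of [3, 11]. Shortest paths in a two-layer graph separate the cycle inequalities of the cut polytope, see Barahona and Mahjoub [1]. Optimization over residues goes back to Gomory [7], and waiting arcs are familiar from the time-expanded networks of Ford and Fulkerson [5]. Our implementation of Dijkstra's algorithm follows Orlin et al. [13].

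Sections 2 and 3 fix the notation and state the inequalities. Section 4.1 contains the proof of the main theorem, and Section 4.2 transfers it to change-cycle inequalities. Section 5 adds a hardness proof that answers a question from [3, Section 5.3].

## 2 Periodic Timetabling Problem

An instance consists of a connected directed graph $\mathcal N=(V,A)$ with $n$ *events* and $m\ge2$ *activities*, a *period time* $T\in\mathbb N$, bounds $\ell,u\in\mathbb Z^A$ with $0\le\ell\le u$, and weights $w\in\mathbb Q^A$. Loops and parallel activities are allowed. The algorithms of [3] also need integer bounds, because their tables are indexed by the residues $0,\dots,T-1$. Rational bounds have to be scaled together with $T$.

We write $[b]_T\in\{0,\dots,T-1\}$ for the remainder of an integer $b$ modulo $T$. Running times count arithmetic operations and comparisons.

A *walk* may traverse activities forward or backward, and it may repeat them. A closed walk is *elementary* if it repeats no event, apart from ending where it starts. An *oriented cycle* is a closed walk that repeats no activity. Its incidence vector is $\gamma=\gamma_+-\gamma_-$, where $\gamma_+,\gamma_-\in\{0,1\}^A$ mark the forward and the backward activities. It is a *circuit* if $\gamma_-=0$.

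Let the rows of $\Gamma$ be the incidence vectors of an integral cycle basis [8]. The periodic timetabling problem asks to minimize $w^ty$ over the points with integral $z$ in

$$P_{LP}=\{(y,z)\in\mathbb R^A\times\mathbb R^A \mid \Gamma(y+\ell)=T\,\Gamma z,\ \ 0\le y\le u-\ell\}.$$

## 3 Cycle and Change-Cycle Inequalities

Let $\gamma$ be an oriented cycle and $b=\gamma_+^t\ell-\gamma_-^tu$. The *cycle inequality* of $\gamma$ is

$$\gamma^tz\ \ge\ \lceil b/T\rceil. \tag{1}$$

Since $\gamma$ is a linear combination of the rows of $\Gamma$, we have $T\gamma^tz=\gamma^t(y+\ell)$ on $P_{LP}$. Moreover, $T\lceil b/T\rceil-b=[-b]_T$. Multiplying (1) by $T$ and subtracting $b$ therefore gives the equivalent form

$$\gamma_+^ty+\gamma_-^t(u-\ell-y)\ \ge\ [\gamma_-^tu-\gamma_+^t\ell]_T. \tag{2}$$

Up to moving one term, this is the inequality separated in [3]. The *change-cycle inequality* of $\gamma$ is

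$$(T-\beta)\,\gamma_+^ty+\beta\,\gamma_-^ty\ \ge\ \beta(T-\beta),\qquad\text{where }\beta=[-\gamma^t\ell]_T. \tag{3}$$

To *separate* one of these classes at a point $(y,z)\in P_{LP}$ means to return an oriented cycle whose inequality is violated, or to establish that there is none.

## 4 Separation Algorithms

Throughout this section, $(y,z)\in P_{LP}$ is fixed.

### 4.1 Separation of Cycle Inequalities

An activity $a=(i,j)$ offers two *steps*, each with a *shift* $h$ and a non-negative *length* $c$:

| step | shift $h$ | length $c$ |
|---|---|---|
| forward, from $i$ to $j$ | $-\ell_a$ | $y_a$ |
| backward, from $j$ to $i$ | $u_a$ | $u_a-\ell_a-y_a$ |

Let $h(W)$ and $c(W)$ denote the sums over the steps of a walk $W$. We call a closed walk *violated* if $c(W)<[h(W)]_T$. For an oriented cycle, this says precisely that (2) fails.

**Definition 1.** The *clock network* has the node set $V\times(\mathbb Z/T\mathbb Z)$. For every time $t$, it contains

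- an arc $(i,t)\to(j,t+h_e)$ of length $c_e$ for each step $e$ from $i$ to $j$, and
- a *waiting arc* $(v,t)\to(v,t+1)$ of length $1$ for each event $v$.

A closed walk $W$ advances the clock by $[h(W)]_T$. Hence it is violated if and only if it is cheaper than waiting for the same amount of time.

**Lemma 2.** *Let $r\in V$.*

*(a) If a closed walk through $r$ is violated, then the distance from $(r,0)$ to $(r,T-1)$ is less than $T-1$.*

*(b) From any path from $(r,0)$ to $(r,T-1)$ of length less than $T-1$, a violated elementary oriented cycle can be extracted in time linear in the number of arcs of the path.*

*Proof.* (a) Follow the violated walk $W$ from $(r,0)$ to $(r,[h(W)]_T)$, and then wait until time $T-1$. The total length is $c(W)+T-1-[h(W)]_T<T-1$.

(b) Let the path contain $k$ waiting arcs. The steps of its other arcs form a closed walk in $\mathcal N$. Traverse this walk and cut off a closed piece whenever an event repeats. This splits it, in linear time, into elementary closed walks $C_1,\dots,C_q$. The path leads from time $0$ to time $T-1$, so the non-negative integer $k+\sum_i[h(C_i)]_T$ is congruent to $T-1$ modulo $T$. Therefore

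$$k+\sum_{i=1}^q[h(C_i)]_T\ \ge\ T-1\ >\ k+\sum_{i=1}^qc(C_i),$$

and some $C_i$ is violated. An elementary closed walk that repeats an activity $a$ consists of the two steps of $a$. It has $c=h=u_a-\ell_a\ge[h]_T$ and is not violated. Thus $C_i$ is an oriented cycle. $\square$

---

**Algorithm 1:** Cycle separation at a point $(y,z)\in P_{LP}$

1. For each $r\in V$, compute a shortest path from $(r,0)$ to $(r,T-1)$ in the clock network.
2. If one of these paths has length less than $T-1$, return the cycle from Lemma 2(b).
3. Otherwise, report that all cycle inequalities hold.

---

**Theorem 3.** *For integer bounds and any $(y,z)\in P_{LP}$, Algorithm 1 separates the cycle inequalities in $\mathcal O(Tn^2m)$ time. With a binary heap, it runs in $\mathcal O(Tnm\log m)$ time. Any cycle that it returns is elementary.*

*Proof.* Correctness is Lemma 2. The clock network has $Tn$ nodes and $T(2m+n)=\mathcal O(Tm)$ arcs. The arcs fall into $2m+1$ classes of equal length: one for each step and one for waiting.

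For non-negative lengths, Dijkstra's algorithm settles the nodes in order of their distance $d$ from the source. In each round, it selects an arc with settled tail and unsettled head that minimizes the key $d(\text{tail})+\text{length}$. As in [13], keep one first-in-first-out queue per class, and append the outgoing arcs of a node to their queues when the node is settled. Each queue is then automatically sorted by key. A round therefore only has to discard arcs with settled heads from the fronts of the queues and take the best remaining front.

Every arc is discarded at most once, and there are at most $Tn$ rounds. One run thus takes $\mathcal O(Tnm)$ time if the fronts are scanned. If they are kept in a binary heap, every arc enters and leaves the heap at most once, and one run takes $\mathcal O(Tm\log m)$ time. There are $n$ runs, and line 2 takes $\mathcal O(Tn)$ time. $\square$

This completes the proof of the main theorem.

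*Remark 4.* The same distances give the maximum violation. If a route from $(r,0)$ to $(r,T-1)$ uses the steps of the closed walk $W$, then the least possible number of waiting arcs is $T-1-[h(W)]_T$. Hence

$$T-1-\operatorname{dist}\big((r,0),(r,T-1)\big)=\max_W\big([h(W)]_T-c(W)\big),$$

where $W$ ranges over all closed walks at $r$, including the empty one.

Repeated activities have to be admitted here, because maximizing the violation over oriented cycles is strongly NP-hard. To see this, take any digraph and split every node into an arc, so that all circuits are elementary. On the resulting network with $n$ events, let $T=n+1$, $\ell_a=T-1$, $u_a=2T-2$, $y=0$, and $z=\ell/T$. The oriented cycles with violation $n$ are exactly the Hamiltonian circuits.

### 4.2 Separation of Change-Cycle Inequalities

For the change-cycle inequalities, we let the clock run in both directions. For $\alpha\in\{1,\dots,T-1\}$, define the network $\mathcal N_\alpha$ as in Definition 1, but with the following data:

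| arc | shift $h$ | length $c$ |
|---|---|---|
| forward step of $a$ | $-\ell_a$ | $(T-\alpha)y_a$ |
| backward step of $a$ | $\ell_a$ | $\alpha y_a$ |
| waiting forward | $1$ | $T-\alpha$ |
| waiting backward | $-1$ | $\alpha$ |

**Theorem 5.** *For integer bounds, a point $(y,z)\in P_{LP}$ violates a change-cycle inequality if and only if, for some $\alpha$ and $r$, the distance from $(r,0)$ to $(r,\alpha)$ in $\mathcal N_\alpha$ is less than $\alpha(T-\alpha)$. This can be decided, and in the affirmative case an elementary oriented cycle violating (3) can be found, in $\mathcal O(T^2n^2m)$ time, or in $\mathcal O(T^2nm\log m)$ time with a binary heap.*

*Proof.* An oriented cycle through $r$ that violates (3) has $\beta\ne0$. For $\alpha=\beta$, it leads from $(r,0)$ to $(r,\alpha)$ and has length less than $\alpha(T-\alpha)$.

Conversely, take a path from $(r,0)$ to $(r,\alpha)$ of length less than $\alpha(T-\alpha)$. Split it into waiting arcs and elementary closed walks as in Lemma 2, and suppose that no piece is an oriented cycle violating (3).

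Consider a piece $C$ and let $\beta=[h(C)]_T$. If $\beta=0$, delete $C$. Otherwise, $C$ is an oriented cycle $\gamma$, since the two steps of one activity have total shift zero. By (3), the non-negative numbers $\lambda=\gamma_+^ty/\beta$ and $\mu=\gamma_-^ty/(T-\beta)$ satisfy $\lambda+\mu\ge1$, so that

$$c(C)=\lambda\,(T-\alpha)\beta+\mu\,\alpha(T-\beta)\ \ge\ \min\{(T-\alpha)\beta,\ \alpha(T-\beta)\}.$$

We can thus replace $C$ by $\beta$ forward or by $T-\beta$ backward waiting arcs. This keeps the shift modulo $T$ and does not increase the length.

In the end, we get from time $0$ to time $\alpha$ by waiting alone, with length less than $\alpha(T-\alpha)$. But this requires at least $\alpha$ forward or at least $T-\alpha$ backward waiting arcs, and either choice costs at least $\alpha(T-\alpha)$. So one of the pieces is an oriented cycle violating (3).

The method needs $n(T-1)$ shortest path computations, each with the running time given in the proof of Theorem 3. $\square$

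## 5 NP-Completeness

Theorems 15, 18, and 20 of [3] show that it is NP-hard to decide whether there is a cut whose violation exceeds a given $M\ge0$, or a violated cut that comes from a circuit. The complexity of plain separation, the case $M=0$, is listed there as open. The following reduction covers this case and implies all three hardness statements. It uses the ring of parallel activities from [3, Theorem 20], with different bounds and a different point.

**Theorem 6.** *Given an instance with integer bounds and an arbitrary rational point $(y,z)\in P_{LP}$, it is weakly NP-complete to decide whether some cycle inequality is violated. The same holds for change-cycle inequalities, and for either class restricted to circuits.*

*Proof.* A violated oriented cycle is a certificate. Theorems 3 and 5 give pseudo-polynomial algorithms; for circuits, omit the backward steps.

We reduce from the NP-complete problem SUBSET SUM [6, SP13]: given positive integers $s_1,\dots,s_k$ and $B\le\sum_is_i$, is there a set $S\subseteq\{1,\dots,k\}$ with $s(S):=\sum_{i\in S}s_i=B$?

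Let $T=2+\sum_is_i$, and take the events $0,\dots,k$. For $i=1,\dots,k$, join $i-1$ to $i$ by two activities $a_i$ and $a_i'$, and add an activity $a_0$ from $k$ to $0$. Set

$$\ell_{a_i}=s_i,\quad \ell_{a_i'}=0,\quad y_{a_i}=y_{a_i'}=s_i\quad(1\le i\le k),\qquad \ell_{a_0}=[1-B]_T,\quad y_{a_0}=0.$$

With $u_a=\ell_a+T-1$ for all $a$ and $z=(y+\ell)/T$, we have $(y,z)\in P_{LP}$. By Theorems 3 and 5, it suffices to inspect the elementary oriented cycles. There are three kinds.

*A pair $a_i,a_i'$, in either orientation.* The left-hand side of (2) is $T-1$, and (3) reads $Ts_i\ge s_i(T-s_i)$. Both inequalities hold.

*A circuit around the ring.* Let $S$ be the set of indices $i\ge1$ for which it uses $a_i$. Then $\gamma^ty=T-2$, and both (2) and (3) are equivalent to

$$T-2\ \ge\ [B-1-s(S)]_T.$$

This fails if and only if $s(S)\equiv B\pmod T$. Both numbers lie between $0$ and $T-2$, so this means $s(S)=B$.

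*The reverse of such a circuit.* The activity $a_0$ alone contributes $T-1$ to the left-hand side of (2), so (2) holds. Inequality (3) is trivial if $\beta=0$, and otherwise it coincides with that of the circuit.

In both classes, a violated inequality therefore exists if and only if the SUBSET SUM instance has a solution, and in that case a circuit is violated. $\square$
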